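# Vanishing regularization of Sinkhorn barycenters of singular Gaussian measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many Gaussian measures on a Hilbert space have a unique Gaussian Sinkhorn barycenter for every $\epsilon>0$, even when they are singular and have many Wasserstein barycenters. We determine how much of this survives as $\epsilon\to0$. For two measures, the Sinkhorn barycenter always converges, and we give the limit. For three measures in infinite dimension it need not converge. Its possible sets of limit points are, up to homeomorphism, exactly the nonempty compact connected metric spaces. The same examples show that the entropic plan between three Gaussian marginals need not converge for the quadratic cost. On $\mathbb R^n$ the barycenter always converges, but the worst-case Hölder exponent of its distance to the Wasserstein barycenters lies between $2^{-n}$ and $4\cdot2^{-n}$.

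## 1 Introduction

This work concerns the small-regularization limit of Sinkhorn barycenters of Gaussian measures. Their fixed point equation on $\mathbb R^n$ was studied in [10, 11]. Minh [13] proved existence and uniqueness on any separable Hilbert space, with no assumption on the kernels of the covariance operators. Exact Wasserstein barycenters of singular measures need not be unique, so one would like to single out a canonical one by letting $\epsilon\to0$. We show that this always works for two measures and in finite dimension, and that it can fail for three measures in infinite dimension.

**Entropic selection.** Yun [16] proved that the entropic *plan* between two Gaussian measures on a Hilbert space always converges. The exact plans and geodesics are described in [17]. These results do not cover the Sinkhorn barycenter, which is defined implicitly and contains a debiasing term.

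On the negative side, Gwozdz [8] constructed a Lipschitz cost on a compact metric space for which the entropic plans do not converge, and showed that cluster sets of plans are connected. In our examples the cost is the squared Hilbert distance, all the measures are Gaussian, and the whole asymptotic trajectory is prescribed.

**Contributions of this work.**

1. We prove that the Sinkhorn barycenter of two Gaussian measures converges, and we identify its limit.
2. For three Gaussian measures, we characterize the possible limit sets up to homeomorphism.
3. We show that the convergence theorem of [16] does not extend to three marginals.
4. On $\mathbb R^n$, we determine the worst-case Hölder exponent of the regularization error up to a factor of four.

*Remark 1.* Several ideas come from other settings.

- Changing the preferred minimizer from one scale to the next is familiar for zero-temperature Gibbs states [2]. Limit sets are prescribed in that context in [5].
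- Bending a central path by varying the number of constraints is the idea of [3]; see also [7].
- Our constraints (8) have the form of Ando's numerical radius criterion [1], and their block diagonal solutions correspond to parameters of chain sequences [15].
- Section 8 adapts the chain example of Sturm [14] and the algebraic convergence argument of [9].

## 2 Background and known results

Let $\mathcal H$ be a real separable Hilbert space. Let $\mathcal C$ be its cone of positive trace class operators, with the trace norm $\|\cdot\|_{\rm tr}$. We write $C>0$ if $C$ is positive and injective. The mean of a barycenter does not depend on $\epsilon$, so we take all measures centered and identify $\mathcal N(0,C)$ with $C$.

Put $R(X,C)=(C^{1/2}XC^{1/2})^{1/2}$. The 2-Wasserstein distance is attained by a Gaussian coupling and is given by [6]
$$W_2^2(X,C)=\operatorname{Tr}X+\operatorname{Tr}C-2\operatorname{Tr}R(X,C).$$
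The entropic cost $\mathrm{OT}^\epsilon(\mu,\nu)$ is the minimum of $\mathbb E_\gamma\|x-y\|^2+\epsilon\,\mathrm{KL}(\gamma\|\mu\otimes\nu)$ over couplings $\gamma$. The Sinkhorn divergence is $\mathrm{OT}^\epsilon(\mu,\nu)-\frac12\mathrm{OT}^\epsilon(\mu,\mu)-\frac12\mathrm{OT}^\epsilon(\nu,\nu)$. Throughout, we set
$$\eta=\frac\epsilon4,\qquad g(x)=\frac{x}{\eta+\sqrt{\eta^2+x^2}},\qquad \psi(x)=\int_0^x(1-g(s))\,ds,$$
$$G(X,C)=C^{1/2}\Big(\eta I+\big(\eta^2I+C^{1/2}XC^{1/2}\big)^{1/2}\Big)^{-1}C^{1/2}.$$

We use the following results of [13, Theorems 4–6, 9, 12 and the proof of Theorem 11], rewritten in this notation. First,
$$\mathrm{OT}^\epsilon(X,C)=W_2^2(X,C)+2\operatorname{Tr}\psi(R(X,C)).\tag{1}$$
This function is convex and Fréchet differentiable in $X$, with gradient $I-G(X,C)$.

Second, fix $C_1,\dots,C_N\in\mathcal C$ and weights $w_i>0$ of sum one. The weighted sum of the Sinkhorn divergences equals, up to a constant,
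$$F_\eta(X)=\sum_iw_i\,\mathrm{OT}^\epsilon(X,C_i)-\operatorname{Tr}\psi(X).\tag{2}$$
It has a unique minimizer $\bar C_\epsilon\in\mathcal C$, the *Sinkhorn barycenter*. This is the unique solution in $\mathcal C$ of
$$g(X)=\sum_iw_i\,G(X,C_i).\tag{3}$$

For $\eta=0$ we put $\psi=0$. Let $\mathcal B$ be the set of minimizers of $F_0$, the Gaussian Wasserstein barycenters. Let $\mathcal L$ be the set of trace norm limit points of $\bar C_\epsilon$ as $\epsilon\to0$.

## 3 From nonsingular to singular settings

The following observations are a guide to the proofs.

1. If some $C_i>0$, then $\mathcal B$ is a single point [12], and convergence follows from Proposition 1 below. The weaker condition $\sum_iw_iC_i>0$ gives $\bar C_\epsilon>0$ [13], but it will not suffice for convergence.

2. The function $\psi(x)$ behaves like $\eta\log(x/\eta)$ for $x\gg\eta$. Thus (2) rewards a large determinant in the directions whose variance exceeds $\epsilon$. In infinite dimension, new directions keep entering this determinant as $\epsilon$ decreases.

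3. Three measures can encode a chain of constraints indexed by $\mathbb Z$. At a given $\epsilon$, only a finite interval of the chain matters. Its two ends push the maximizer of the determinant in opposite directions, and we control how fast each end grows.

## 4 Main Results

We begin with the restrictions that hold in general.

**Proposition 1.** *The set $\mathcal L$ is a nonempty compact connected subset of $\mathcal B$.*

**Theorem 1 (Convergence for two Gaussian measures).** *Let $N=2$. Let $K=C_2^{1/2}C_1^{1/2}=V|K|$ be the polar decomposition, with $V=0$ on $\ker K$. Then, in trace norm,*
$$\lim_{\epsilon\to0}\bar C_\epsilon=w_1^2C_1+w_2^2C_2+w_1w_2\big(C_2^{1/2}VC_1^{1/2}+C_1^{1/2}V^*C_2^{1/2}\big).\tag{4}$$

The limit is the covariance of $w_1x_1+w_2x_2$ under the limiting plan of [16]. For three measures, Proposition 1 says everything that can be said about the topology of $\mathcal L$. Let $\mathcal Q=[-1,1]^{\mathbb N}$ be the Hilbert cube.

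**Theorem 2 (Arbitrary limit sets for three Gaussian measures).** *Let $\dim\mathcal H=\infty$, and let $f:\mathbb R\to\mathcal Q$ have $1$-Lipschitz coordinates. There exist $C_1,C_2,C_3\in\mathcal C$ with $C_1+C_2+C_3>0$, and a homeomorphic embedding $\Xi:\mathcal Q\to\mathcal C$, such that for equal weights*
$$\lim_{\epsilon\to0}\Big\|\bar C_\epsilon-\Xi\Big(f\big(\log\log\tfrac1\epsilon\big)\Big)\Big\|_{\rm tr}=0.\tag{5}$$
*Consequently, a nonempty metric space is homeomorphic to the limit set $\mathcal L$ of three Gaussian measures if and only if it is compact and connected.*

**Example.** The construction is explicit. It gives three covariance operators with exponentially decaying eigenvalues, and a unit vector $v$, for which
$$\langle\bar C_\epsilon v,v\rangle=e^{-1}\Big(2+\sqrt2+\tfrac18\sin\log\log\tfrac1\epsilon\Big)+o(1).$$

**The three-marginal plan.** Let $\mu_i=\mathcal N(0,C_i)$ and $\bar x=(x_1+x_2+x_3)/3$. The entropic version of the problem of Gangbo and Święch [4] is to minimize
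$$\mathbb E_\pi\,\tfrac13\sum_i\|x_i-\bar x\|^2+\epsilon\,\mathrm{KL}(\pi\|\mu_1\otimes\mu_2\otimes\mu_3)\tag{6}$$
over all couplings $\pi$. There is a unique minimizer $\pi^\epsilon$, by tightness, lower semicontinuity and strict convexity.

**Theorem 3 (Failure of entropic selection for three Gaussian marginals).** *For the operators constructed in Theorem 2, Eq. (5) also holds with $\bar C_\epsilon$ replaced by the covariance $Z_\epsilon$ of $\bar x$ under $\pi^\epsilon$. If $f$ has no limit at $+\infty$, then $\pi^\epsilon$ has no weak limit.*

**Finite-dimensional case.** Here a limit exists, but it can be approached very slowly.

**Theorem 4 (Rate of convergence on $\mathbb R^n$).** *Let $\mathcal H=\mathbb R^n$.*

1. *The barycenter $\bar C_\epsilon$ converges as $\epsilon\to0$, and $\operatorname{dist}(\bar C_\epsilon,\mathcal B)=O\big((\epsilon\log\frac1\epsilon)^{2^{-n}}\big)$, with a constant depending on the data.*
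2. *For each $n\ge3$ there are $2n-1$ rank-one covariances, with equal weights, for which $\mathcal B$ is a single point $X_0$ and*
$$\|\bar C_\epsilon-X_0\|\ge c\,\epsilon^{\,4\cdot2^{-n}}$$
*for some $c>0$ and all small $\epsilon$.*

The elementary Lemmas 4–6, used throughout the proofs, are collected in Section 9.

## 5 Sinkhorn barycenter of two Gaussian measures

**Lemma 1.** *The operator $G=G(X,C)$ satisfies $GXG+2\eta G=C$. Moreover, $\bar C_\epsilon\le\Sigma:=\sum_iw_iC_i$.*

*Proof.* With $T=(\eta^2I+C^{1/2}XC^{1/2})^{1/2}$, we have $GXG=C^{1/2}(T-\eta I)(T+\eta I)^{-1}C^{1/2}$. This gives the identity.

Now let $X=\bar C_\epsilon$, $G_i=G(X,C_i)$ and $G_0=G(X,X)=g(X)$. By (3), $G_0=\sum_iw_iG_i$. Hence
$$\Sigma-X=\sum_iw_i(G_i-G_0)X(G_i-G_0)\ge0.\qquad\square$$

*Proof of Proposition 1.* The set $\mathcal K=\{X:0\le X\le\Sigma\}$ is compact by Lemma 5. On $\mathcal K$, the ordered eigenvalues of $X$ and $R(X,C_i)$ are continuous. They are dominated by those of $\Sigma$ and $R(\Sigma,C_i)$, which are summable. By Lemma 4, $F_\eta(X)$ is therefore jointly continuous on $[0,\infty)\times\mathcal K$. It is also continuous in $\eta$ for each fixed $X\in\mathcal C$.

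It follows that any limit of minimizers along a sequence $\eta_n\to\eta\ge0$ minimizes $F_\eta$. Thus $\mathcal L\subset\mathcal B$, and by uniqueness $\epsilon\mapsto\bar C_\epsilon$ is continuous. Finally, $\mathcal L$ is the decreasing intersection of the compact connected sets $\overline{\{\bar C_\epsilon:\epsilon\le\epsilon_0\}}$. $\square$

The next inequality forces the selection in Theorem 1.

**Lemma 2.** *Let $N=2$ and $w_1\le\frac12$. Let $u\in\ker K$ be a unit vector, and put $a=w_1C_1^{1/2}u$. Then $a\otimes a\le\bar C_\epsilon+\eta I$.*

*Proof.* Let $X=\bar C_\epsilon$, $G_i=G(X,C_i)$ and $M=I-g(X)$. By Lemma 4, $X\le\eta M^{-1}\le X+\eta I$.

Put $A=w_1G_1$ and $B=I-A$. By (3), $B=M+w_2G_2$, so $0\le B\le I$. Since $C_2^{1/2}a=0$, we have $Ba=Ma$. By Lemma 1 and $2w_1\le1$,
$$a\otimes a\le w_1^2C_1=AXA+2w_1\eta A\le\eta\,(AM^{-1}A+A).\tag{7}$$

Let $y_n=\sum_{l=1}^nB^la$ and $s_n=\langle a,y_n\rangle$, so that $s_n\ge s_1=\langle Ma,a\rangle$. The vector $a$ is orthogonal to $\ker C_1=\ker A$, so $B^na\to0$ by the spectral theorem. From $Ay_n=Ba-B^{n+1}a$ we get
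$$\langle M^{-1}Ay_n,Ay_n\rangle=s_1+o(1),\qquad \langle Ay_n,y_n\rangle\le\langle Ba,y_n\rangle=s_n-s_1+o(1).$$
Testing (7) on $y_n$ gives $s_n^2\le\eta s_n+o(1)$. Therefore $s_1\le\eta$. By the Cauchy–Schwarz inequality, $a\otimes a\le s_1M^{-1}\le X+\eta I$. $\square$

*Proof of Theorem 1.* By symmetry we may assume $w_1\le\frac12$. By compactness it suffices to show that every $X\in\mathcal L$ is given by (4).

Glue optimal couplings to obtain random vectors $z,z_1,z_2$ on one probability space $\Omega$, with covariances $X,C_1,C_2$ and $\mathbb E\|z-z_i\|^2=W_2^2(X,C_i)$. Define Hilbert–Schmidt operators from $L^2(\Omega)$ to $\mathcal H$ by $L\xi=\mathbb E[\xi z]$ and $L_i\xi=\mathbb E[\xi z_i]$. Then $LL^*=X$, $L_iL_i^*=C_i$, and
$$F_0(X)=\|L-w_1L_1-w_2L_2\|_{\rm HS}^2+w_1w_2\|L_1-L_2\|_{\rm HS}^2.$$
Interpolating along an optimal Gaussian coupling shows that $\min F_0\le w_1w_2W_2^2(C_1,C_2)$. Since $X\in\mathcal B$, we conclude that
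$$L=w_1L_1+w_2L_2,\qquad \operatorname{Tr}(L_2^*L_1)=\operatorname{Tr}|K|.$$

Write $L_i^*=J_iC_i^{1/2}$, where $J_i$ is a partial isometry with kernel $\ker C_i$, and let $\tilde V=J_2^*J_1$. Then $X$ is the right side of (4) with the contraction $\tilde V$ in place of $V$.

The operator $L_2^*L_1=J_2KJ_1^*$ has trace at least its trace norm, so it is positive. Evaluating $\operatorname{Tr}(\tilde V^*V|K|)=\operatorname{Tr}|K|$ in an eigenbasis of $|K|$ shows that $\tilde V=V$ on $(\ker K)^\perp$. Both operators vanish on $\ker C_1$.

It remains to consider a unit vector $u\in\ker K$ orthogonal to $\ker C_1$. Lemma 2 gives $a\otimes a\le LL^*$ for $a=w_1C_1^{1/2}u$. By Douglas' factorization lemma, $a=L\xi$ for some $\xi$ with $\|\xi\|\le1$. Since $C_2^{1/2}a=0$,
$$0=\langle a,L_2\xi\rangle=w_1\langle L_2^*L_1\xi,\xi\rangle+w_2\|L_2\xi\|^2.$$
Hence $L_2\xi=0$, that is, $J_2^*\xi=0$. Then $L_1\xi=C_1^{1/2}u$, so $J_1^*\xi=u$. As $\|\xi\|\le1$, this forces $\xi=J_1u$. Thus $\tilde Vu=0=Vu$. $\square$

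## 6 Construction of three Gaussian measures

In Sections 6 and 7, the constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $\epsilon$ or on any index.

**The space.** Let $\ell^2=\ell^2(\mathbb Z,\mathbb C)$ have basis $(e_j)$, and let $\mathcal H=\ell^2\oplus\ell^2$ have basis $(e_j^\pm)$. We regard both as real Hilbert spaces under $\operatorname{Re}\langle\cdot,\cdot\rangle$.

Our covariances $C_i$ will be complex-linear. By uniqueness, $\bar C_\epsilon$ and $\pi^\epsilon$ are then invariant under multiplication by $\sqrt{-1}$, so $\bar C_\epsilon$ and $Z_\epsilon$ are complex-linear too. We therefore work with complex-linear operators and take traces and determinants over $\mathbb C$. This only halves $W_2^2$, $\mathrm{OT}^\epsilon$ and $F_\eta$.

Let $\omega=e^{2\pi\sqrt{-1}/3}$, and define isometries $U_ix=(x,\omega^ix)/\sqrt2$ for $i=1,2,3$. For a self-adjoint $Z$ with blocks $Z^{++},Z^{+-},Z^{-+},Z^{--}$, put
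$$Z_i=U_i^*ZU_i=\tfrac12\big(Z^{++}+Z^{--}+\omega^iZ^{+-}+\omega^{-i}Z^{-+}\big).$$
Conversely, $Z^{++}+Z^{--}=\frac23\sum_iZ_i$ and $Z^{+-}=\frac23\sum_i\omega^{-i}Z_i$.

**The scales.** Fix a $1$-Lipschitz function $f:\mathbb R\to[-1,1]$. For $k\ge1$, set
$$t_k=\tfrac18f(\log k),\qquad p(t)=\frac{(1+t)^4}{(1+t)^4+(1-t)^4},\qquad n_k=\lfloor k\,p(t_k)\rfloor,\qquad m_k=k-1-n_k.$$
We have $p(0)=\frac12$ and $0\le p'\le2$ on $[-1,1]$. Hence $p(t_k)\in[\frac14,\frac34]$, and $x\mapsto x\,p(f(\log x)/8)$ has derivative in $[0,1]$ almost everywhere.

The intervals $\Lambda_k=\{-m_k,\dots,n_k\}$ therefore start from $\Lambda_1=\{0\}$, gain one site at each step, and exhaust $\mathbb Z$. As $k\to\infty$, we have $m_k\asymp n_k\asymp k$ and
$$\frac{n_k^{1/4}-m_k^{1/4}}{n_k^{1/4}+m_k^{1/4}}=t_k+o(1).$$

Put $\lambda_j=e^{-k}$ if the site $j$ first appears in $\Lambda_k$. For an operator $Z$ on $\ell^2$ or $\mathcal H$, let $\hat Z$ be the matrix obtained by dividing each entry with sites $j,l$ by $\sqrt{\lambda_j\lambda_l}$. On $\mathcal H$, let $B_j(Z)$ be the $2\times2$ principal submatrix of $\hat Z$ on $(e_j^+,e_{j+1}^-)$.

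**The chain.** Let
$$r_j=\operatorname{sgn}(j)\big(1-(1+|j|)^{-1/2}\big),\qquad c_j=\frac1{r_{j+1}-r_j},\qquad d_j=c_{j-1}+c_j.$$
Then $c_j\asymp d_j\asymp(1+|j|)^{3/2}$ and $\sum_j1/c_j=2$. For $|t|\le\frac18$, define $X(t)\ge0$ by letting $\hat X(t)$ be block diagonal with
$$B_j(X(t))=c_j\begin{pmatrix}\rho_j&-1\\-1&1/\rho_j\end{pmatrix},\qquad\rho_j=\frac{1+tr_{j+1}}{1+tr_j}.$$
Since $c_j\rho_j+c_{j-1}/\rho_{j-1}=d_j$, every $Z=X(t)$ satisfies
$$\hat Z^{++}_{jl}+\hat Z^{--}_{jl}=d_j\mathbf 1_{l=j},\qquad \hat Z^{+-}_{jl}=-c_j\mathbf 1_{l=j+1}.\tag{8}$$
In particular, $\operatorname{Tr}X(t)=\sum_j\lambda_jd_j\lesssim\sum_kk^{3/2}e^{-k}$, with a bound independent of $f$. The map $t\mapsto X(t)$ is injective and continuous in trace norm.

**The measures.** By (8), $A_i=U_i^*X(t)U_i$ does not depend on $t$. We take
$$C_i=4\,U_iA_iU_i^*,\qquad w_i=\tfrac13.$$
For finitely supported $x$, the Cauchy–Schwarz inequality gives
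$$\langle\hat A_ix,x\rangle=\tfrac12\sum_jc_j|x_j-\omega^ix_{j+1}|^2\ge\tfrac14\max_j|x_j|^2.$$
Thus $\langle A_ix,x\rangle\ge\frac14\max_j\lambda_j|x_j|^2$ on $\ell^2$. It follows that $A_i>0$ and $C_1+C_2+C_3>0$.

Apply the min–max principle to $\ell^2(\Lambda_l)$ and to $\ell^2(\Lambda_{l-1})^\perp$. The $l$-th eigenvalue $\alpha_l$ of $A_i$ then satisfies
$$e^{-l}/(4l)\le\alpha_l\lesssim l^{3/2}e^{-l}.\tag{9}$$

Next we find an approximate maximizer of the determinant on $\Lambda_k$. Write $m=m_k$ and $n=n_k$. Among sequences that are positive on $\Lambda_k$ and zero elsewhere, let $h$ minimize
$$\sum_jc_j(h_{j+1}-h_j)^2-2\sum_{j\in\Lambda_k}\log h_j.$$
The first order conditions, and their sum against $h_j$, read
$$d_jh_j-c_jh_{j+1}-c_{j-1}h_{j-1}=\frac1{h_j}\quad(j\in\Lambda_k),\qquad\sum_jc_j(h_{j+1}-h_j)^2=k.\tag{10}$$
Let $\delta_j=n+1-j$ for $j\ge0$, and $\delta_j=m+1+j$ for $j<0$.

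**Lemma 3.** *For large $k$ and all $j\in\Lambda_k$,*
$$k^{-3/4}\delta_j\lesssim h_j\lesssim k^{1/4},\qquad d_jh_j^2\lesssim\delta_j^2\log^2k.\tag{11}$$
*For each fixed $j$, $h_j/h_0=1+t_kr_j+o(1)$ as $k\to\infty$.*

*Proof.* Let $a=r_{-m-1}$ and $b=r_{n+1}$. The piecewise linear function with value $h_j$ at $r_j$ vanishes at $a$ and $b$. By (10), its slope drops by $1/h_j$ at $r_j$. It is therefore concave on $[a,b]$, and
$$h_j=\sum_{l\in\Lambda_k}\frac{\Gamma_{jl}}{h_l},\qquad\Gamma_{jl}=\frac{(r_{\min(j,l)}-a)(b-r_{\max(j,l)})}{b-a}.\tag{12}$$
Put $\sigma_j=b-r_j$ for $j\ge0$, and $\sigma_j=r_j-a$ for $j<0$. Then
$$\Gamma_{jl}\le\min(\sigma_j,\sigma_l),\qquad\sigma_j\asymp\frac{\delta_j}{k\sqrt{1+|j|}}.$$

(i) *Bounds.* Let $q=\lceil n/2\rceil$. For $l\ge q$, concavity gives $h_l\le h_q(r_l-a)/(r_q-a)\lesssim h_q$. Also $\Gamma_{ql}\asymp\sigma_l$. By (12),
$$h_q^2\gtrsim\sum_{l=q}^n\sigma_l\asymp k^{1/2}.$$
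The same holds at the site $-\lceil m/2\rceil$. Concavity then gives the lower bound in (11). That bound implies
$$\sigma_l/h_l\lesssim k^{-1/4}(1+|l|)^{-1/2},\qquad\sum_l1/h_l\lesssim k^{3/4}\log k.\tag{13}$$
Using $\Gamma_{jl}\le\sigma_l$ in (12) gives $h_j\lesssim k^{1/4}$. Using $\Gamma_{jl}\le\sigma_j$ gives $h_j\lesssim\sigma_jk^{3/4}\log k$, which yields the last bound in (11).

(ii) *Scaling limit.* For $0<x<1$, put $H_k(x)=n^{-1/4}h_{\lceil nx\rceil}$ and $\theta(x)=x^{-1/2}-1$. The functions $H_k$ are unimodal and uniformly bounded. By Helly's theorem, every subsequence has a further subsequence converging pointwise to some $H$, and $1-x\lesssim H(x)\lesssim1$.

Take $j=\lceil nx\rceil$ in (12). For $l\le0$ we have $\Gamma_{jl}\lesssim\sigma_j\sigma_l$, so these terms sum to $o(k^{1/4})$. For $l=\lceil ny\rceil$ we have $\sqrt n\,\Gamma_{jl}\to\min(\theta(x),\theta(y))$, and $\sqrt n\,\Gamma_{jl}/H_k(y)\lesssim y^{-1/2}$ by (13). Dominated convergence gives
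$$H(x)=\int_0^1\frac{\min(\theta(x),\theta(y))}{H(y)}\,dy.$$

This equation has only one solution with the stated bounds. Indeed, for two solutions $H,\tilde H$ and $\varphi=1/H-1/\tilde H$,
$$0\ge\int_0^1(H-\tilde H)\varphi=\iint\min(\theta(x),\theta(y))\,\varphi(x)\varphi(y)\,dx\,dy\ge0.$$
Here the kernel is positive semidefinite, and the integral converges absolutely because $|\varphi(x)|\lesssim(1-x)^{-1}$. Thus $H=\tilde H$ almost everywhere, and then everywhere by the equation.

(iii) *Conclusion.* Let $\gamma=\int_0^1\theta/H\in(0,\infty)$. Step (ii) applies to the left half of the chain with the same $H$. By dominated convergence,
$$\sum_{l>0}\sigma_l/h_l\sim\gamma n^{1/4},\qquad\sum_{l<0}\sigma_l/h_l\sim\gamma m^{1/4}.$$
For fixed $j$, the terms of (12) with $|l|\le|j|$ tend to zero. Since $a\to-1$ and $b\to1$, we obtain
$$h_j=\tfrac\gamma2\big[(1+r_j)n^{1/4}+(1-r_j)m^{1/4}\big]+o(k^{1/4}).$$
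Dividing by $h_0$ completes the proof. $\square$

**The comparison operator.** Let $P$ be the projection onto $\ell^2(\Lambda_k)$. Let $\mathcal H_k=\ell^2(\Lambda_k)\oplus\ell^2(\Lambda_k)$, and write $Z^{[k]}$ for the compression of $Z$ to $\mathcal H_k$.

Define $Y_k$ on $\mathcal H_k$ by letting $\hat Y_k$ be the sum of two matrices. The first is diagonal, with entry $1/(2h_j^2)$ at $e_j^\pm$. The second consists of the blocks
$$c_j\begin{pmatrix}h_{j+1}/h_j&-1\\-1&h_j/h_{j+1}\end{pmatrix}\quad\text{on }(e_j^+,e_{j+1}^-),\qquad-m\le j<n.$$
We extend $Y_k$ by zero, but take its determinant on $\mathcal H_k$. By (10) and (11),
$$U_i^*Y_kU_i=PA_iP,\qquad\hat Y_k\gtrsim k^{-1/2}I\ \text{ on }\mathcal H_k,\qquad\det B_j(Y_k)\ge\frac{c_j}{h_jh_{j+1}}\quad(-m\le j<n).\tag{14}$$

## 7 Limit sets of barycenters and plans

For small $\eta$, let $k$ be the least integer $k\ge2$ with $k^2e^{-k}\le\eta$. Then
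$$\eta\asymp k^2e^{-k},\qquad\sum_{j\notin\Lambda_k}\lambda_jd_j=O(\eta),\qquad\log k=\log\log\tfrac1\epsilon+o(1).\tag{15}$$
We first show that an operator must be close to $X(t_k)$ if it nearly satisfies (8) and has nearly the determinant of $Y_k$.

**Proposition 2.** *Let $Z=Z(\eta)$ be positive trace class operators such that, as $\eta\to0$,*
$$W_2^2(Z_i,A_i)=O(\eta k^2),\qquad i=1,2,3,\tag{16}$$
$$\log\det(Z^{[k]}+\eta I)\ge\log\det Y_k-O(\log^2k).\tag{17}$$
*Then $\|Z-X(t_k)\|_{\rm tr}\to0$.*

*Proof.* (i) *The constraints.* Let $\Lambda^\circ$ be the interval of sites $j\in\Lambda_k$ with $\delta_j\ge20\log k$. At least $\delta_j-1$ sites of $\Lambda_k$ were added after $j$, so $\lambda_j\ge e^{-k+\delta_j-1}$. Hence $\eta k^2/\lambda_j\lesssim k^{-16}$ on $\Lambda^\circ$.

Let $j,l\in\Lambda^\circ$ and $x=\lambda_j^{-1/2}e_j+\zeta\lambda_l^{-1/2}e_l$, with $|\zeta|\le1$. Then $\langle A_ix,x\rangle\lesssim k^{3/2}$. By (16) and Lemma 5(3), $\langle(Z_i-A_i)x,x\rangle=O(k^{-7})$. By polarization, $Z+\eta I$ satisfies (8) up to errors $O(k^{-7})$ for all $j,l\in\Lambda^\circ$.

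On all of $\Lambda_k$ we have $\lambda_j\ge e^{-k}$. There, the same argument bounds the diagonal entries of $\widehat{Z+\eta I}$ by $O(k^4)$.

(ii) *The determinant.* Let $J=\{j:j,j+1\in\Lambda^\circ\}$ and $B_j=B_j(Z+\eta I)$. Then $|J|=k-O(\log k)$, so the blocks indexed by $J$ cover all but $O(\log k)$ basis vectors of $\mathcal H_k$.

Inequality (17) is unchanged if both matrices are replaced by their hatted versions. Apply the Hadamard–Fischer inequality to its left side and (14) to its right side. This gives
$$\sum_{j\in J}\log\frac{h_jh_{j+1}\det B_j}{c_j}\ge-O(\log^2k).$$

Let $Q_j>0$ be the value of the quadratic form $B_j$ at $(h_j,h_{j+1})$. By (i), its value at $(h_j,-h_{j+1})$ is $Q_j+4c_jh_jh_{j+1}(1+O(k^{-7}))$. By Hadamard's inequality, the product of these two values is at least $4h_j^2h_{j+1}^2\det B_j$. With $\tau_j=1/(4c_jh_jh_{j+1})$ and $\log(1+x)\le x$, we obtain
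$$\sum_{j\in J}(\log Q_j+\tau_jQ_j)\ge-O(\log^2k).\tag{18}$$

On the other hand, (i) gives
$$\sum_{j\in J}Q_j\le\sum_{j\in\Lambda^\circ}d_jh_j^2-2\sum_{j\in J}c_jh_jh_{j+1}+o(1)\le k+O(\log^4k).\tag{19}$$
To see the last inequality, note that the two sums combine into $\sum_{j\in J}c_j(h_{j+1}-h_j)^2$ and two boundary terms. The former is at most $k$ by (10). Each boundary term is at most $d_jh_j^2$ at an endpoint of $\Lambda^\circ$, which is $O(\log^4k)$ by (11).

Also by (11), $\tau_j\lesssim k^{3/2}(1+|j|)^{-3/2}\delta_j^{-2}$. At each site, either $|j|\asymp k$ or $\delta_j\asymp k$. Hence
$$\sum_{j\in J}\tau_j\lesssim\frac1{\log k}+k^{-1/2}\to0.$$
Put $q_j=(1-\tau_j)Q_j$. Subtracting (18) from (19) yields
$$\sum_{j\in J}(q_j-1-\log q_j)=O(\log^4k).$$
Every term is nonnegative, so $Q_j=O(\log^4k)$. Since $h_0^2\asymp k^{1/2}$, we get $Q_j/h_0^2\to0$.

(iii) *The limit.* By (i), each fixed entry of $\hat Z$ stays bounded. Any sequence $\eta\to0$ thus has a subsequence along which $t_k\to t$ and $\hat Z$ converges entrywise. The limit $\hat Z_\infty$ is positive semidefinite and satisfies (8).

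By (ii) and Lemma 3, its quadratic form vanishes at
$$v_j=(1+tr_j)e_j^++(1+tr_{j+1})e_{j+1}^-\qquad(j\in\mathbb Z).$$
Hence $\hat Z_\infty v_j=0$. These equations make column $e_j^+$ a prescribed nonzero multiple of column $e_{j+1}^-$. They therefore determine $\hat Z_\infty^{++}$ and $\hat Z_\infty^{--}$ from $\hat Z_\infty^{+-}$, which is fixed by (8). The matrix $\hat X(t)$ satisfies the same equations, so $\hat Z_\infty=\hat X(t)$.

Finally, $\operatorname{Tr}Z=\frac23\sum_i\operatorname{Tr}Z_i\to\operatorname{Tr}X(t)$ by (16). Lemma 5(2) gives convergence in trace norm. $\square$

**Proposition 3.** *The Sinkhorn barycenter $Z=\bar C_\epsilon$ satisfies (16) and (17).*

*Proof.* We have $\operatorname{Tr}X=\frac23\sum_i\operatorname{Tr}X_i$ and $R(X,C_i)=2U_iR(X_i,A_i)U_i^*$. By (1) and (2), up to a constant,
$$F_\eta(X)=\tfrac23\sum_iE_i(X_i)-\operatorname{Tr}\psi(X),\qquad E_i(Y)=W_2^2(Y,A_i)+\operatorname{Tr}\psi(2R(Y,A_i)).$$
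By Lemma 6 and (15), $E_i(PA_iP)\le E_i(A_i)+O(\eta)$. Thus $F_\eta(Z)\le F_\eta(Y_k)$ implies
$$\tfrac23\sum_i\big[E_i(Z_i)-E_i(A_i)\big]\le\operatorname{Tr}\psi(Z)-\operatorname{Tr}\psi(Y_k)+O(\eta).\tag{20}$$

The diagonal entries of $A_i$ at site $j$ are $O(\lambda_jd_j)$. By Lemma 1, so are those of $Z$. Lemmas 4 and 5(1) then show that $\operatorname{Tr}\psi(Z)$ and $E_i(A_i)=\operatorname{Tr}\psi(2A_i)$ are $O(\eta k^2)$. Indeed, each site of $\Lambda_k$ contributes $O(\eta k)$, and the other sites contribute $O(\eta)$ in total. Since $E_i(Z_i)\ge W_2^2(Z_i,A_i)$, Eq. (20) gives (16).

By (9), $\sum_l\min(\alpha_l,\eta^2/\alpha_l)=O(\eta\log k)$. The terms with $l\le k-3\log k$ or $l\ge k$ sum to $O(\eta)$, and every other term is at most $\eta$. By Lemma 6, the left side of (20) is therefore at least $-O(\eta\log k)$.

Lemma 5(1) and (15) give $\operatorname{Tr}\psi(Z)\le\operatorname{Tr}\psi(Z^{[k]})+O(\eta)$. By Lemma 4, the right side of (20) is thus at most
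$$\eta\big[\log\det(Z^{[k]}+\eta I)-\log\det Y_k\big]+O(\eta).$$
This proves (17). $\square$

**Proposition 4.** *The covariance $Z=Z_\epsilon$ of $\bar x$ under $\pi^\epsilon$ satisfies (16) and (17).*

*Proof.* Under any coupling, $x_i=2U_i\xi_i$ with $\xi_i\sim\mathcal N(0,A_i)$. Put $y=\frac{\sqrt2}3\sum_i\omega^{2i}\xi_i$. Discrete Fourier inversion and Parseval's identity give
$$\xi_i=U_i^*\bar x+\frac{\omega^{-2i}}{\sqrt2}\,y,\qquad\tfrac13\sum_i\|x_i-\bar x\|^2=\|y\|^2+\tfrac23\sum_i\|\xi_i\|^2.\tag{21}$$
Hence $\pi^\epsilon$ minimizes $\mathbb E\|y\|^2+\epsilon\,\mathrm{KL}$.

(i) *A lower bound.* Let $s_j=\frac12\mathbb E|y_j|^2$. Restricting to the sites of $\Lambda_k$ does not increase $\mathrm{KL}$. Subadditivity of differential entropy and the Gaussian maximum entropy bound then give
$$\mathrm{KL}\ge\kappa-\log\det Z^{[k]}-\sum_{j\in\Lambda_k}\log s_j,\tag{22}$$
where $\kappa$ depends only on $k$ and the marginals. Equality holds under the following two conditions:

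- on $\Lambda_k$, the vector $\bar x$ and the $y_j$ are independent Gaussians with complex-linear covariances;
- the remaining coordinates of the $\xi_i$ are drawn independently, each from its conditional law given $P\xi_i$.

(ii) *A competitor.* Let $S$ be diagonal on $\ell^2(\Lambda_k)$, with entries $s_j'=\min(\epsilon/2,k^{-2}\lambda_j)$. Let $Z'=Y_k-\frac12(S\oplus S)$. By (14), $Z'\ge(1-O(k^{-3/2}))Y_k$, so $\log\det Z'\ge\log\det Y_k-o(1)$.

On $\Lambda_k$, draw $\bar x\sim\mathcal N(0,Z')$ and $y\sim\mathcal N(0,S)$ independently, and define $P\xi_i$ by (21). Its covariance is $U_i^*Z'U_i+S/2=PA_iP$. Completing the $\xi_i$ as in (i) gives a coupling with equality in (22). For this coupling, $\mathbb E\|(I-P)y\|^2=O(\eta)$ by (15).

(iii) *Comparison.* Let $\chi(s)=2s-\epsilon-\epsilon\log(2s/\epsilon)$, which is at least $\max(0,s-\epsilon)$. We have $s_j'=\epsilon/2$ except at $O(\log k)$ sites, where $s_j'\gtrsim\epsilon k^{-4}$. Thus $\sum_j\chi(s_j')=O(\epsilon\log^2k)$. Optimality of $\pi^\epsilon$ gives
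$$\mathbb E\|(I-P)y\|^2+\sum_{j\in\Lambda_k}\chi(s_j)\le\epsilon\big[\log\det Z^{[k]}-\log\det Y_k+O(\log^2k)\big].$$
The left side is nonnegative, which proves (17).

By Jensen's inequality $Z\le\frac13\sum_iC_i$, so $\hat Z$ has diagonal entries $O(k^{3/2})$ on $\Lambda_k$. By Hadamard's inequality and (14), the right side is at most $O(\epsilon k\log k)$. Hence $\mathbb E\|y\|^2=O(\epsilon k\log k)$. The law of $U_i^*\bar x$ has covariance $Z_i$, so (21) and Gelbrich's inequality (Lemma 5(4)) give (16). $\square$

Propositions 2–4 and (15) show that both $\bar C_\epsilon$ and $Z_\epsilon$ are equal to
$$X\big(\tfrac18f(\log\log\tfrac1\epsilon)\big)+o(1)\quad\text{in trace norm}.\tag{23}$$
The example in Section 4 is the case $f=\sin$, $v=e_0^+$, since $\lambda_0c_0\rho_0=e^{-1}(2+\sqrt2+t)$.

*Proof of Theorems 2 and 3.* Carry out the construction for each coordinate $f_l$ of $f$, obtaining $C_i^{(l)}$ and $X^{(l)}(t)$. The direct sum of the underlying spaces is isometric to the given $\mathcal H$. Put
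$$C_i=\bigoplus_l2^{-l}C_i^{(l)},\qquad\Xi(s)=\bigoplus_l2^{-l}X^{(l)}(s_l/8).$$
The traces of $C_i^{(l)}$ and $X^{(l)}(t)$ are uniformly bounded. The map $\Xi$ is continuous and injective on a compact space, so it is an embedding.

Eq. (3) respects direct sums. It is also unchanged when $X$, the $C_i$ and $\epsilon$ are multiplied by a common factor. Hence
$$\bar C_\epsilon=\bigoplus_l2^{-l}\bar C^{(l)}_{2^l\epsilon},$$
the right side being trace class by Lemma 1.

The same formula holds for $Z_\epsilon$. Indeed, the cost in (6) is additive over the summands. Relative entropy with respect to a product measure is superadditive, with equality for products. So $\pi^\epsilon$ is the product of the optimal plans of the summands.

Now apply (23) to each summand. Since $\log\log(1/(2^l\epsilon))-\log\log(1/\epsilon)\to0$, dominated convergence gives (5) for both operators.

If $\pi^\epsilon$ converged weakly, its second moments would converge, because its marginals are fixed. By (5), $f$ would then have a limit.

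Finally, every nonempty compact connected metric space is homeomorphic to a subset $\mathcal K$ of $\mathcal Q$, which we metrize by $\sum_l2^{-l}|s_l-s_l'|$. Fix a base point in $\mathcal K$. For each $n$ there is a finite $1/n$-dense sequence in $\mathcal K$, with steps of length at most $1/n$, that starts and ends at the base point. Concatenate these sequences into $z_0,z_1,\dots$. Set $f(2j)=z_j$, interpolate linearly, and let $f$ be constant on $(-\infty,0]$.

The coordinates of $f$ are $1$-Lipschitz, and its set of limit points at $+\infty$ is $\mathcal K$. Thus $\mathcal L=\Xi(\mathcal K)$. The converse is Proposition 1. $\square$

## 8 The finite-dimensional setting

We use the following error bound, together with the fact that the singularity degree of an $n\times n$ linear matrix inequality is at most $n-1$.

**Theorem 5 (Sturm [14, Section 3]).** *Let $\mathcal A$ be an affine space of symmetric $n\times n$ matrices that meets $\mathcal C$. For $X$ in a bounded subset of $\mathcal C$,*
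$$\operatorname{dist}(X,\mathcal A\cap\mathcal C)=O\big(\operatorname{dist}(X,\mathcal A)^{2^{1-n}}\big).$$

*Proof of Theorem 4, part 1.* By (3), the entries of $\bar C_\epsilon$ are semialgebraic functions of $\epsilon$. They are therefore monotone near $0$. They are also bounded, so they converge.

Fix $X_*\in\mathcal B$, and put $X=\bar C_\epsilon$ and $\delta^2=\epsilon\log(1/\epsilon)$. By Lemma 4, $F_\eta-F_0=O(\delta^2)$ on bounded sets. Hence $F_0(X)-F_0(X_*)=O(\delta^2)$.

On a bounded interval, $\sqrt y+cy^2$ is concave for small $c>0$. Thus $Y\mapsto\operatorname{Tr}Y^{1/2}$ is strongly concave on bounded subsets of $\mathcal C$. The inequality $F_0((X+X_*)/2)\ge F_0(X_*)$ now gives
$$C_i^{1/2}(X-X_*)C_i^{1/2}=O(\delta),\qquad1\le i\le N.$$

The function $\Phi(X)=\sum_iw_i\operatorname{Tr}R(X,C_i)$ is homogeneous of degree $\frac12$. Minimizing $F_0$ along rays shows that $\Phi(X_*)=\operatorname{Tr}X_*$ and $\Phi(X)^2\le\operatorname{Tr}X\operatorname{Tr}X_*$. Therefore
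$$\big(\sqrt{\operatorname{Tr}X}-\sqrt{\operatorname{Tr}X_*}\big)^2\le F_0(X)-F_0(X_*)=O(\delta^2).$$

Let $\mathcal A$ be the set of symmetric $Y$ with $\operatorname{Tr}Y=\operatorname{Tr}X_*$ and $C_i^{1/2}(Y-X_*)C_i^{1/2}=0$ for all $i$. We have shown that $\operatorname{dist}(X,\mathcal A)=O(\delta)$. Since $\mathcal A\cap\mathcal C\subset\mathcal B$, Theorem 5 completes the proof. $\square$

*Proof of Theorem 4, part 2.* Constants here may depend on $n$. Let $L=n-2$, and denote the standard basis by $a_0,a_1,e_1,\dots,e_L$. Put $e_0=0$, and read the index of $a_j$ modulo $2$. Let $v_1,\dots,v_N$, with $N=2n-1$, be the vectors
$$a_0,\qquad a_1,\qquad\frac{a_0+a_1}{\sqrt2},\qquad a_j-\tfrac12e_{j-1}\pm e_j\quad(1\le j\le L).$$
Put $S=\frac1N\sum_iv_i\otimes v_i>0$, $u_i=S^{-1/2}v_i$ and $C_i=u_i\otimes u_i$.

Write $X=S^{1/2}T^*TS^{1/2}$ and $\ell_i=\|Tv_i\|=\langle Xu_i,u_i\rangle^{1/2}$. Since $\frac1N\sum_iC_i=I$, up to a constant,
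$$F_\eta(X)=\frac1N\sum_i\big[(\ell_i-1)^2+2\psi(\ell_i)\big]-\operatorname{Tr}\psi(X).\tag{24}$$

Let $q_j=Ta_j$ and $p_j=Te_j$, and suppose that $\delta=\max_i|\ell_i-1|\le\frac12$. The parallelogram law gives $\|q_j-\frac12p_{j-1}\|^2+\|p_j\|^2=1+O(\delta)$. Hence $\|p_j\|^2\lesssim\|p_{j-1}\|+\delta$, and by induction
$$\|p_j\|^2\lesssim\delta^{2^{1-j}}.\tag{25}$$
In particular, $\delta=0$ exactly when $q_0,q_1$ are orthonormal and all the $p_j$ vanish. So $\mathcal B$ is a single point $X_0$, and $\bar C_\epsilon\to X_0$.

For a competitor $X'$, take an orthonormal basis $q_0',q_1',z_1,\dots,z_L$ and set
$$p_j'=s_j\,\frac{q_{j+1}'+z_j}{\sqrt2},\qquad s_1^2=\sqrt\eta,\qquad s_j^2=\frac{s_{j-1}}{\sqrt2}-\frac{s_{j-1}^2}4\quad(j\ge2),$$
with $s_j>0$. Then $p_j'$ is orthogonal to $q_j'$ and $p_{j-1}'$. All the lengths $\ell_i'$ equal $1$, except the two with $j=1$, which are $1+O(\sqrt\eta)$. Moreover, $s_j^2\asymp\eta^{2^{-j}}$, so $\det X'\asymp\prod_j\eta^{2^{-j}}$.

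Now let $X=\bar C_\epsilon$ and write $\delta=\rho\sqrt\eta$. By Lemma 4, $\psi$ varies by $O(\eta)$ on $[\frac12,\frac32]$. Insert $F_\eta(X)\le F_\eta(X')$ into (24), and use Lemma 4 and Hadamard's inequality:
$$\frac{\rho^2}N\le O(1)+\log\frac{\det(X+\eta I)}{\det X'}\le O(1)+\sum_{j=1}^L\log\frac{\|p_j\|^2+\eta}{\eta^{2^{-j}}}.$$
By (25), each term of the sum is at most $\log(1+\rho)+O(1)$. Hence $\rho=O(1)$, and each term is bounded above. The sum is bounded below, so each term is bounded below too.

In particular, $\|p_L\|^2\asymp\eta^{2^{-L}}$. This number is an entry of $S^{-1/2}(\bar C_\epsilon-X_0)S^{-1/2}$, and $2^{-L}=4\cdot2^{-n}$. $\square$

## 9 Miscellaneous Technical Results

**Lemma 4.** *For $x\ge0$,*
$$\frac\eta{x+\eta}\le1-g(x)\le\frac\eta{x+\eta/2}.$$
*The function $\psi$ is increasing and concave, and $0\le\psi(x)\le\min\{x,\eta\log(1+2x/\eta)\}$. There is a constant $\beta=\beta(\eta)$ such that*
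$$\eta\log x\le\psi(x)-\beta\le\eta\log(x+\eta).$$

*Proof.* The function $g$ increases from $0$ to $1$ and satisfies $\eta/(1-g)=x+\eta/(1+g)$. This gives the first bounds, and integration gives the bounds on $\psi$.

It also shows that $\psi(x)-\eta\log x$ decreases and $\psi(x)-\eta\log(x+\eta)$ increases. Their difference tends to zero at infinity, and we let $\beta$ be their common limit. $\square$

**Lemma 5.** *Let $X,Y\in\mathcal C$.*

1. *For any orthonormal basis $(\phi_j)$, $\operatorname{Tr}\psi(X)\le\sum_j\psi(\langle X\phi_j,\phi_j\rangle)$.*
2. *The interval $\{Z:0\le Z\le Y\}$ is compact in trace norm. If $X_n\in\mathcal C$ converges to $X$ entrywise in an orthonormal basis and $\operatorname{Tr}X_n\to\operatorname{Tr}X$, then $\|X_n-X\|_{\rm tr}\to0$.*
3. *For every vector $x$, $|\langle Xx,x\rangle^{1/2}-\langle Yx,x\rangle^{1/2}|\le W_2(X,Y)\|x\|$. Also, $|\sqrt{\operatorname{Tr}X}-\sqrt{\operatorname{Tr}Y}|\le W_2(X,Y)$.*
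4. *If $z,z'$ are centered random vectors with covariances $X,Y$, not necessarily Gaussian, then $W_2^2(X,Y)\le\mathbb E\|z-z'\|^2$.*

*Proof.* Part 1 is Jensen's inequality for the spectral measures of $X$. Part 2 reduces to finite dimension by the bound
$$\|Z-PZP\|_{\rm tr}\le2\sqrt{\operatorname{Tr}Z\;\operatorname{Tr}((I-P)Z)},$$
valid for every orthogonal projection $P$. Part 3 is Minkowski's inequality under an optimal coupling. Part 4 is due to Gelbrich [6]. $\square$

**Lemma 6.** *Let $A\in\mathcal C$, $A>0$, have eigenvalues $\alpha_l$, and let $E(Y)=W_2^2(Y,A)+\operatorname{Tr}\psi(2R(Y,A))$. For every $Y\in\mathcal C$ and every orthogonal projection $P$,*
$$E(Y)\ge E(A)-\sum_l\min(\alpha_l,\eta^2/\alpha_l),\qquad E(PAP)\le E(A)+\operatorname{Tr}(A-PAP).$$

*Proof.* By (1), $E=\mathrm{OT}^{\epsilon/2}(\cdot,A)$, which is convex. Suppose $Y$ is diagonal in an eigenbasis of $A$, with entries $y_l$. Then $\nabla E(Y)$ is diagonal, with entries
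$$1-\frac{2\alpha_l}{\eta+\sqrt{\eta^2+4\alpha_ly_l}}.$$
At $Y_*=(A-\eta I)_+$, these entries vanish when $\alpha_l\ge\eta$. Otherwise they are positive and $y_l=0$. Hence $Y_*$ minimizes $E$ on $\mathcal C$. By convexity,
$$E(A)-E(Y_*)\le\operatorname{Tr}\big[\nabla E(A)(A-Y_*)\big]=\sum_l(1-g(2\alpha_l))\min(\alpha_l,\eta).$$
Lemma 4 now gives the first inequality.

For $Y=PAP$ we have $Y^{1/2}AY^{1/2}=Y^2$, so $R(Y,A)$ and $Y$ have the same nonzero eigenvalues. Thus $E(Y)=\operatorname{Tr}(A-Y)+\operatorname{Tr}\psi(2Y)$. By the min–max principle, $\operatorname{Tr}\psi(2Y)\le\operatorname{Tr}\psi(2A)=E(A)$. $\square$

## References

1. Ando, T.: Structure of operators with numerical radius one. Acta Sci. Math. (Szeged) **34**, 11–15 (1973)
2. Chazottes, J.-R., Hochman, M.: On the zero-temperature limit of Gibbs states. Comm. Math. Phys. **297**, 265–281 (2010)
3. Deza, A., Nematollahi, E., Peyghami, R., Terlaky, T.: The central path visits all the vertices of the Klee–Minty cube. Optim. Methods Softw. **21**, 851–865 (2006)
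4. Gangbo, W., Święch, A.: Optimal maps for the multidimensional Monge–Kantorovich problem. Comm. Pure Appl. Math. **51**, 23–45 (1998)
5. Gayral, L., Sablik, M., Taati, S.: Uniformly chaotic finite-range lattice models and the characterisation of the set of ground states by computability. Preprint (2023)
6. Gelbrich, M.: On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. Math. Nachr. **147**, 185–203 (1990)
7. Gilbert, J.C., Gonzaga, C.C., Karas, E.: Examples of ill-behaved central paths in convex optimization. Math. Program. **103**, 63–94 (2005)
8. Gwozdz, M.: Entropic optimal transport need not select a zero-temperature limit. arXiv:2607.16881 (2026)
9. Halická, M., de Klerk, E., Roos, C.: On the convergence of the central path in semidefinite optimization. SIAM J. Optim. **12**, 1090–1099 (2002)
10. Janati, H., Muzellec, B., Peyré, G., Cuturi, M.: Entropic optimal transport between unbalanced Gaussian measures has a closed form. Advances in Neural Information Processing Systems (2020)
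11. Mallasto, A., Gerolin, A., Minh, H.Q.: Entropy-regularized 2-Wasserstein distance between Gaussian measures. Information Geometry (2021). arXiv:2006.03416
12. Masarotto, V., Panaretos, V.M., Zemel, Y.: Procrustes metrics on covariance operators and optimal transportation of Gaussian processes. Sankhya A **81**, 172–213 (2019)
13. Minh, H.Q.: Entropic regularization of Wasserstein distance between infinite-dimensional Gaussian measures and Gaussian processes. J. Theoret. Probab. **36**, 201–296 (2023). arXiv:2011.07489
14. Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. **10**, 1228–1248 (2000)
15. Wall, H.S.: Analytic Theory of Continued Fractions. Van Nostrand (1948)
16. Yun, H.: Spectral shrinkage of Gaussian entropic optimal transport. arXiv:2512.19457 (2025)
17. Yun, H., Zemel, Y.: Gaussian optimal transport beyond Brenier's theorem. arXiv:2512.21464 (2025)
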